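# On the best threshold for the local $\hat R$ at a given effective sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholds for MCMC convergence diagnostics are commonly derived from an effective sample size (ESS). For the local $\hat R(x)$ of Moins, Arbel, Dutfoy and Girard, this gives $1+O(1/\mathrm{ESS})$ at a fixed point $x$. We determine how far this calibration extends to the supremum $\hat R_\infty$. Consider a fixed number of independent stationary chains, a target with continuous margins, and an ESS, defined from exact variances, of at least $N$ at every point. In dimension one, the smallest threshold that guarantees a given type I error is $1+(c+o(1))N^{-2/3}$, with $c$ explicit. In fixed dimension $d\ge2$, its excess over one for the worst target is $N^{-k/(3k-1)}$ up to logarithmic factors, where $k=\lfloor d/2\rfloor$. For $d\le3$, we obtain the order for each target, again up to logarithms, from its Kendall distribution function. These exponents are attained by fixed reversible samplers, with an unmonitored auxiliary variable, whose local ESS is at least a third of the number of draws.

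## 1 Introduction

Users of Markov chain Monte Carlo (MCMC) often decide whether to trust a run by comparing several chains. The usual summary is the $\hat R$ of Gelman and Rubin (1992), and the decision depends on the threshold chosen for it. Vats and Knudson (2021) tie this threshold to the ESS, and Vehtari et al. (2021) recommend reporting the two quantities together.

### 1.1 Diagnosing convergence locally

Take $m$ chains of length $n$ with values in $\mathbb R^d$, target distribution function $F$ and empirical distribution functions $\hat F_1,\dots,\hat F_m$. Write $\hat F$ for the average of the $\hat F_j$. Moins et al. (2022) define

$$\hat R^2(x)=1+\frac{\sum_j(\hat F_j(x)-\hat F(x))^2}{\sum_j\hat F_j(x)(1-\hat F_j(x))},\qquad \hat R_\infty=\sup_{x\in\mathbb R^d}\hat R(x),$$

where we read $0/0$ as $0$. Put $V(x)=F(x)(1-F(x))$, and let $\sigma^2(x)$ be the asymptotic variance of $\sqrt n\,\hat F_j(x)$. Their local ESS is $\mathrm{ESS}(x)=nmV(x)/\sigma^2(x)$. For independent stationary chains obeying a central limit theorem, their Proposition 3(ii) states that

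$$\mathrm{ESS}(x)\,(\hat R^2(x)-1)\xrightarrow{d}\chi^2_{m-1}.\tag{1}$$

At a fixed point, the ESS is therefore all that one needs to know about the sampler.

### 1.2 Existing thresholds and their limitations

**L1. The limit theorem is pointwise.** As Moins et al. observe, (1) gives no threshold for $\hat R_\infty$. They simulate one from 400 independent draws, treated as a target ESS, and obtain $1.02$ for four chains. For independent univariate draws, taking the supremum of the squared standardized empirical process costs only a factor of order $\log\log n$ (Eicker, 1979; Jaeschke, 1979). This does not tell us the cost for dependent draws with the same ESS.

**L2. The role of the dimension is not quantified.** Their multivariate threshold, $1.03$ for four chains, is also simulated. The classical route from mean-square to uniform errors is the cube-root inequality of LeVeque (1965). Its multivariate versions deteriorate with $d$ (Niederreiter, Tichy and Turnwald, 1990), and give $\sup|\hat F_j-F|=O_P(\mathrm{ESS}^{-1/(d+2)})$. They also ignore the denominator of $\hat R(x)$.

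**L3. The role of the target is not quantified.** Moins et al. show that the sign of the dependence affects the population value $R_\infty$. Its effect on the threshold is a separate question.

We address these limitations by finding the best threshold that the local ESS can justify. Recent negative results of Brown (2026) and Smola (2026) concern failures that diagnostics miss. Here the concern is the type I error, when every draw has exactly the target distribution.

Section 2 treats the univariate case and L1. Section 3 treats L2 and L3 and gives examples. We conclude in Section 4. Constructions and proofs are in the appendices.

## 2 Calibration by the local ESS

### 2.1 Null hypothesis

Fix $m\ge2$ and $\alpha\in(0,1)$. Throughout, $F$ has continuous margins, and the chains are independent copies of a stationary sequence with marginal $F$. We say that they have *effective size $N$* if

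$$\operatorname{Var}\hat F_1(x)\le\frac mN\,V(x)\qquad\text{for all }x.\tag{2}$$

This is the condition $\mathrm{ESS}(x)\ge N$, with exact variances in place of asymptotic ones.

By a *positive sampler* we mean a function of a stationary, ergodic, reversible Markov chain whose transition operator is positive semidefinite. Its autocovariances are nonnegative, so $n\operatorname{Var}\hat F_1(x)\le\sigma^2(x)$. For such a sampler, $\mathrm{ESS}(x)\ge N$ wherever $V(x)>0$ implies (2).

The best threshold is $\sqrt{1+\varepsilon_F(N)}$, where

$$\varepsilon_F(N)=\inf\big\{\epsilon:\ \mathbb P(\hat R^2_\infty-1>\epsilon)\le\alpha\text{ for all }n\text{ and all chains satisfying (2)}\big\}.$$

### 2.2 Threshold elicitation

**Theorem 1.** *Let $d=1$ and $\alpha_m=1-(1-\alpha)^{1/m}$. For every continuous $F$, as $N\to\infty$,*

$$\varepsilon_F(N)\sim\frac{m-1}{m^2}\left(\frac{3\pi m}{\alpha_mN}\right)^{2/3}.$$

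*The same equivalent holds if only positive samplers satisfying (2) are allowed. If these must also satisfy $\mathrm{ESS}(x)\ge N$ for all $x$, the order remains $N^{-2/3}$.*

To see where the exponent comes from, suppose that a chain concentrates the mass of a random interval of length $h$ at one endpoint. This raises $\hat R^2_\infty-1$ to order $h^2$. A given quantile is affected with probability of order $h$, so its variance increases only by order $h^3$.

## 3 Multivariate extension

We write $a\lessapprox b$ if $a\le(\log N)^Cb$ for all $N\ge N_0$, where $C$ depends only on $d$ and $N_0$ only on $(d,m,\alpha)$.

### 3.1 Worst-case bounds

Set $\gamma_1=2/3$ and, for $d\ge2$,

$$k=\lfloor d/2\rfloor,\qquad\gamma_d=\frac{k}{3k-1}.$$

**Theorem 2.** *Let $d\ge2$. Every $F$ with continuous margins satisfies $\varepsilon_F(N)\lessapprox N^{-\gamma_d}$. There is a singular target $F^\star$ with continuous margins, not depending on $N$, such that $\varepsilon_{F^\star}(N)\gtrapprox N^{-\gamma_d}$.*

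| $d$ | 1 | 2, 3 | 4, 5 | 6, 7 | limit |
|---|---|---|---|---|---|
| $\gamma_d$ | $2/3$ | $1/2$ | $2/5$ | $3/8$ | $1/3$ |

The exponent changes only at even dimensions because $r$ points determine up to order $r^{\lfloor d/2\rfloor}$ maximal empty orthants.

The same exponents occur in the regime of (1), where the sampler is fixed and $n$ grows.

**Corollary 1.** *Let $F$ be any continuous target if $d=1$, and let $F=F^\star$ if $d\ge2$. There is a positive sampler, not depending on $n$, such that $nm/3\le\mathrm{ESS}(x)\le nm$ and (1) hold wherever $V(x)>0$, while*

$$\hat R_\infty^2-1=n^{-\gamma_d+o_P(1)}.$$

### 3.2 Influence of the dependence structure

Let $K(v)=\mathbb P(F(\theta)\le v)$, with $\theta\sim F$, be the Kendall distribution function (Genest and Rivest, 1993). Define

$$H(\epsilon)=\sup_{\epsilon\le v\le1}\frac{K(v)}{\sqrt v}.$$

The function $H$ is nonincreasing and $\sqrt\epsilon\,H(\epsilon)$ is nondecreasing, so $H$ is continuous. Also $1\le H(\epsilon)\le\epsilon^{-1/2}$. Hence the equation

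$$N\epsilon^{3/2}=H(\epsilon)$$

has a unique solution $\omega_F(N)$, which lies in $[N^{-2/3},N^{-1/2}]$. For $c\ge1$, we have $c^{-2/3}\omega_F(N)\le\omega_F(cN)\le\omega_F(N)$.

**Theorem 3.** *Let $F$ have continuous margins.*

*(i) In every dimension, $\varepsilon_F(N)\gtrapprox\omega_F(N)$. This bound is attained by one positive sampler with $\mathrm{ESS}(x)\ge nm/3$, run for $n=\lceil3N/m\rceil$ steps.*

*(ii) If $d\le3$, or if $F$ has independent components, then also $\varepsilon_F(N)\lessapprox\omega_F(N)$.*

By Theorem 2, the conclusion of (ii) fails for $F^\star$ in every dimension $d\ge4$.

### 3.3 Illustrative examples

**Example 1: Independence and positive dependence.** Independent components give $K(v)=v\sum_{i<d}\log^i(1/v)/i!$. A bivariate copula bounded below by $u_1u_2$ gives $K(v)\le\mathbb P(U_1U_2\le v)\le2\sqrt v$. In both cases $H$ is bounded, and the exponent is $2/3$.

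**Example 2: A transition under negative dependence.** The Clayton copula $(u_1^\beta+u_2^\beta-1)_+^{1/\beta}$, $0<\beta\le1$, has $K(v)=v+(v^{1-\beta}-v)/\beta$. Its exponent is $\min\{2/3,\,1/(1+\beta)\}$. Negative dependence thus changes the exponent exactly when $\beta>1/2$, and every value in $[1/2,2/3]$ occurs.

**Example 3: A sticky sampler with ESS 400.** Let $\theta=(U,1-U)$ with $U$ uniform, $m=4$ and $n=10^4$. Each fresh draw from $F$ is kept for one step, except that with probability $1/2780$ it is kept for a geometric time of mean 397. In stationarity, the sticky phase occupies $1/8$ of the time. Every nonconstant square-integrable function of $\theta$ has integrated autocorrelation time $1+2\cdot396/8=100$, and hence ESS 400.

Suppose that one chain repeats a value $x$ at least 760 times. Almost surely no other chain has a draw below $x$, so

$$\hat R^2(x)\ge1+\tfrac34\cdot\tfrac{760}{9240}>1.03^2.$$

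Put $q=(396/397)^{759}$. The expected number of such runs in one chain is $q(1/8+9240/3176)>0.447$. After the first, the expected number of further runs is at most $10^4q/2780<0.54$. Each chain therefore has such a run with probability at least $0.447/1.54>0.29$. The threshold $1.03$ is exceeded with probability at least $1-0.71^4>0.74$.

## 4 Discussion

The local ESS does control $\hat R_\infty$, but at a polynomially slower rate than (1) suggests. A threshold near $1+1/\mathrm{ESS}$ needs further information about the sampler. Equivalently, $\hat R_\infty$ can reveal slow mixing that no local ESS reflects, and the theorems quantify by how much.

These are worst-case results for the true ESS. The extremal samplers have a slowly moving variable that is not monitored, and we make no claim that they are typical. We have not determined the logarithmic factors in Theorems 2 and 3, nor the rate for each individual target when $d\ge4$.

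## Appendix A. Construction of $\hat R_\infty$ false positives

We identify a measure with its distribution function and put

$$O_x=\{\theta:\theta\le x\},\qquad\tau=m/N,\qquad L=\log N.$$

Boxes are products of intervals $(a,b]$. Transforming each coordinate by its marginal distribution function changes neither (2), nor $K$, nor almost surely $\hat R_\infty$. Except when defining $F^\star$, we therefore assume uniform margins.

A random probability measure $G$ is *$N$-admissible* if $\mathbb EG=F$ and $\operatorname{Var}G(x)\le\tau V(x)$ for all $x$. Write $\Delta=G-F$. We call $G$ *$\epsilon$-deviant at $x$* if

$$\Delta(x)^2\ge\epsilon\,(V(x)+\epsilon),$$

and *$\epsilon$-deviant* if this holds for some $x$. Multiplying $\Delta$ by $t\le1$ turns an $\epsilon$-deviant measure into a $t^2\epsilon$-deviant one.

### A.1 From deviations to the diagnostic

**Lemma 1.** *Fix $x$, and put $p_j=\hat F_j(x)$, $u=F(x)$ and $D=\max p_j-\min p_j$.*

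*(i) $1-\hat R^{-2}(x)\le D$.*

*(ii) If $\epsilon\le1/12$ and no $\hat F_j$ is $\epsilon$-deviant at $x$, then $\hat R^2(x)-1\le12\epsilon$.*

*(iii) If $\hat F_1$ is $\epsilon$-deviant at $x$ and $|p_2-u|\le|p_1-u|/2$, then $\hat R^2(x)-1\ge\epsilon/(28m)$.*

**Proof.** Let $\bar p$ and $B$ be the mean and variance of the $p_j$, and let $W=\bar p(1-\bar p)-B$ be the mean of $p_j(1-p_j)$. Then $\hat R^2-1=B/W$.

(i) Assume $D>0$, and put $a=\max p_j-\bar p$ and $b=\bar p-\min p_j$. Averaging $(\max_i p_i-p_j)(p_j-\min_i p_i)\ge0$ gives $B\le ab$. Since $ab/(a+b)$ increases in both arguments, $ab\le D\bar p(1-\bar p)$.

For the other parts, we may assume $u\le1/2$ by symmetry.

(ii) If $u\le8\epsilon$, then $D\le6\epsilon$ and (i) applies. Otherwise $|p_j-u|\le3u/8$ for all $j$. Thus $W\ge25u/128$, while $B\le9\epsilon u/8$.

(iii) We have $D\ge|p_1-u|/2$, so $D\ge\epsilon/2$ and $D^2\ge\epsilon u/8$. Moreover $B\ge D^2/(2m)$ and $W\le\bar p\le u+3D\le14D^2/\epsilon$. ∎

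### A.2 Hiding an atom

The next decomposition is the range tree of Bentley (1980), built from a measure instead of a point set.

**Lemma 2.** *Let $\nu$ be a probability measure with continuous margins on a box $Q$. Let $M=2^q$ and $\ell=(q+1)^d$. There are at most $\ell$ partitions of $Q$, each into at most $M$ boxes called cells, with the following property. Every $Q\cap O_x$ is covered by at most $\ell$ disjoint cells, each of which is either contained in $O_x$ (inner cells) or has mass $1/M$ (boundary cells).*

**Proof.** Bisect $Q$ repeatedly into halves of equal mass along coordinate 1. Bisect every resulting box, including $Q$, repeatedly along coordinate 2, and so on, never going below mass $1/M$. Each vector of bisection counts gives one partition.

Given $x$, follow the first bisections towards $x_1$. The final slab is a boundary cell. At most $q$ lower halves are passed on the way, and they satisfy $\theta_1\le x_1$. Treat each of them in the same way along coordinate 2, and continue. This produces at most $q^d$ inner cells and $1+q+\dots+q^{d-1}$ boundary cells. ∎

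We now offset a random atom by a bounded density, so that each fixed orthant barely detects it.

**Lemma 3.** *In the setting of Lemma 2, let $X\sim\nu$. There is a random signed measure $\mu=\delta_X-g_X\nu$, of total mass zero and mean zero, with $|g_X|\le3\ell M$ and*

$$\operatorname{Var}\mu(O_x)\le\min\{\nu(O_x),\ 1-\nu(O_x),\ 4\ell^2/M\}\qquad\text{for all }x.$$

*Almost surely, $|\mu(O_y)|\ge2^{-d-1}$ for some $y\le X$.*

**Proof.** For each cell $P$, put $f_P=\mathbf 1_P-\nu(P)$. On $L^2(\nu)$ define

$$T=M\sum_Pf_P\otimes f_P,\qquad S=T(I+T)^{-1}.$$

The kernels of $T$ and $S$ are constant on products of atoms of the finite partition generated by the cells. We discard null atoms. Since $f_P^2\le\mathbf 1_P+\nu(P)$, the diagonal of $T$ is at most $2\ell M$. As $0\le S\le T$, it follows that $|S(\theta,\theta')|\le2\ell M$. Take $g_X=1+S(X,\cdot)$.

For bounded $f$ and $f_0=f-\nu(f)$, we have

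$$\mu(f)=\big((I+T)^{-1}f_0\big)(X).$$

The operator $(I+T)^{-1}$ is a contraction and preserves centred functions. This gives the zero mass, the zero mean and the first two variance bounds.

Since $T\ge Mf_P\otimes f_P$,

$$\|(I+T)^{-1}f_P\|^2\le\langle f_P,(I+T)^{-1}f_P\rangle\le1/M.$$

The indicator of $O_x$ is a sum of at most $\ell$ cell indicators and the indicator of a set of mass at most $\ell/M$. The triangle inequality gives the third bound.

Finally, $\mu(\{X\})=1$ is a limit of alternating sums of $2^d$ values $\mu(O_y)$ with $y\le X$. ∎

### A.3 From random measures to one sampler

**Lemma 4.** *Let $\omega$ be nonincreasing, with $\omega(N)\ge N^{-2/3}$. Suppose that, for every large $N$, some $N$-admissible $G_N$ is almost surely $\epsilon_N$-deviant, where $\epsilon_N\gtrapprox\omega(N)$. Then there is one positive sampler with $V\le\sigma^2\le3V$ such that, for some $C$,*

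$$\mathbb P\big(\hat R_\infty^2-1\ge\omega(n)(\log n)^{-C}\big)\to1.$$

**Proof.** The state is $(l,G,\theta)$, where the level $l$ is an integer at least some large $l_0$. Let $w_l\propto l^{-2}$ be probability weights. At each step, with probability $2^{-l}$, begin a new *run*: draw a level $l'$ with probability proportional to $w_{l'}2^{-l'}$, and draw $G$ as a fresh copy of $G_{m2^{l'}}$. Otherwise keep $(l,G)$. In either case, draw a fresh $\theta\sim G$.

The stationary law of the level is $(w_l)$, and that of $\theta$ is $F$. The operator on $(l,G)$ is multiplication by $1-2^{-l}$ plus a positive semidefinite operator of rank one. The chain is therefore reversible and positive, and regeneration makes it ergodic. The autocovariance of $\mathbf 1\{\theta\le x\}$ at lag $i\ge1$ is

$$\sum_lw_l(1-2^{-l})^i\operatorname{Var}G_{m2^l}(x),$$

and $\operatorname{Var}G_{m2^l}(x)\le2^{-l}V(x)$. Summing over $i$ gives $V\le\sigma^2\le3V$.

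Runs after the first are i.i.d. with finite mean length. For some $c>0$, the first $cn$ of them thus end before time $n$ with probability tending to one. Choose $l$ with $2^l\asymp n/\log^3n$. A run has level $l$ and length at least $2^l$ with probability of order $l^{-2}2^{-l}\asymp(\log n)/n$. Hence chain 1 contains such a run with probability tending to one.

Take the first such run. Let $G$ be its measure and $t\gtrsim\log^{-3}n$ its share of the draws. Let $y=y(G)$ be a point where $G$ is $\epsilon$-deviant, with $\epsilon=\epsilon_{m2^l}$. Write

$$\hat F_1(y)-F(y)=t\Delta(y)+\zeta.$$

Condition on $G$ and on the levels $l_r$ and shares $t_r$ of all runs. The measures of the other runs remain independent with mean $F$. So $\zeta$ has mean zero and variance at most

$$\big(V(y)+|\Delta(y)|\big)\Big(\frac1n+\sum_rt_r^22^{-l_r}\Big).$$

The first factor is at most $2\Delta(y)^2/\epsilon$. Also

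$$\mathbb E\sum_rt_r^22^{-l_r}=\frac1{n^2}\sum_{i,i'\le n}\sum_lw_l2^{-l}(1-2^{-l})^{|i-i'|}\le\frac2n.$$

Since $n\epsilon t^2\to\infty$, we obtain $\zeta=o_P(t|\Delta(y)|)$. The same holds for $\hat F_2(y)-F(y)$, whose conditional variance is at most $3V(y)/n$. Lemma 1(iii) now applies with $t^2\epsilon/4$ in place of $\epsilon$. Finally, $\omega(m2^l)\ge\omega(n)$ for large $n$. All these estimates are uniform in $F$. ∎

## Appendix B. Proofs

### B.1 Proofs in the univariate case

**Proof of Theorem 1.** Here $F(u)=u$ and $V(u)=u(1-u)$.

*Upper bound.* All estimates below are uniform over chains satisfying (2). Put $a=\tau^{3/5}$ and $y_j(u)=(\hat F_j(u)-u)/\sqrt{V(u)}$.

First consider the tails. Cover $[0,a]$ by a grid of step $g=\tau^{7/10}$. By Chebyshev's inequality, $|\hat F_j(u)-u|\le g$ at all grid points, except with probability $O(\tau a^2/g^3)=O(\tau^{1/10})$. Monotonicity then gives the bound $2g$ on $[0,a]$. The same argument applies to $[1-a,1]$. By Lemma 1(i), the supremum of $\hat R^2-1$ over both tails is $o_P(\tau^{2/3})$.

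Next put $S_j=\sup_{[a,1-a]}|y_j|$ and $h=\lambda\tau^{1/3}$, with $\lambda$ fixed. We use a weighted form of LeVeque's triangle argument. The integral

$$J_j=\int_0^1(\hat F_j(u)-u)^2\,V(u)^{-3/2}\,du$$

has mean at most $\tau\int_0^1V^{-1/2}=\pi\tau$. Suppose that $|y_j(u)|\ge h$ for some $u\in[a,1-a]$, and put $\delta=h\sqrt{V(u)}$. By monotonicity, $|\hat F_j(v)-v|\ge\delta-|v-u|$ on an interval of length $\delta$ with endpoint $u$. On this interval $V(v)/V(u)\to1$, since $h/\sqrt a\to0$. Thus $J_j\ge(1-o(1))h^3/3$, and

$$\mathbb P(S_j>\lambda\tau^{1/3})\le3\pi/\lambda^3+o(1).\tag{3}$$

It remains to show that two chains rarely deviate at the same point. Fix $\eta>0$ and put $b=\eta\tau^{1/3}$. The recursion $u_{i+1}=u_i+(b/4)\sqrt{V(u_i)}$ covers $[a,1-a]$ with $O(1/b)$ intervals. If $|y_j|\ge b$ somewhere in one of them, then $|y_j|\ge b/2$ at one of its endpoints, which has probability at most $8\tau/b^2$. By independence, two chains do so in a common interval with probability $O(\tau^2/b^5)\to0$.

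Outside this event, the standard deviation of $(y_j(u))_{j\le m}$ is at most $\frac{\sqrt{m-1}}m\max_jS_j+b$ throughout $[a,1-a]$. By (3), $\hat F_j(1-\hat F_j)/V\to1$ in probability, uniformly on this interval. As $\eta$ is arbitrary,

$$\hat R_\infty^2-1\le\frac{m-1}{m^2}\max_jS_j^2+o_P(\tau^{2/3}).$$

If $\lambda^3>3\pi/\alpha_m$, then (3) and independence give $\limsup\mathbb P(\max_jS_j>\lambda\tau^{1/3})<\alpha$. This proves the upper bound.

*Lower bound.* Fix $\lambda^3<3\pi/\alpha_m$. Choose $p\in(\alpha_m,1)$ and a small constant $a>0$ such that $\pi_a=\int_a^{1-a}V^{-1/2}$ satisfies $\pi_a\ge1$ and $p\lambda^3<3\pi_a$. Put $h=\lambda\tau^{1/3}$.

Draw $X$ with density $V^{-1/2}/\pi_a$ on $[a,1-a]$, and put $z=h\sqrt{V(X)}$. With probability $p$, let

$$\mu=z\,\delta_X-\mathrm{Leb}|_{[X,X+z]},$$

and otherwise let $\mu=0$. The mean of the positive part of $\mu$ has density at most $h$. Hence

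$$G=F+\frac{\mu-\mathbb E\mu}{1+h}$$

is a probability measure with mean $F$. When $\mu\ne0$, its distribution function equals $X+z-u$ on $[X,X+z]$ and vanishes elsewhere. Integrating over $X$ gives, uniformly in $u$,

$$\operatorname{Var}G(u)\le\mathbb E\,\mu(O_u)^2\le(1+O(h))\frac{ph^3}{3\pi_a}V(u)\le\tau_0V(u),$$

where $\tau_0/\tau\to p\lambda^3/(3\pi_a)<1$.

Take $m$ independent copies of $G$. With probability $1-(1-p)^m>\alpha$, one of them has an atom. At that point its standardized deviation is $(1+o(1))h$, and those of the other copies are $O_P(\sqrt\tau)=o_P(h)$. The value of $R^2-1$ computed from these measures is then $(1+o_P(1))(m-1)h^2/m^2$.

Now consider the chain on $(G,\theta)$ that redraws $G$ with probability $\eta/n$ at each step and then draws $\theta\sim G$. Its operator is a mixture of two orthogonal projections, so this is a positive sampler. It satisfies

$$\operatorname{Var}\hat F_1\le(1/n+\tau_0)V,\qquad\sigma^2/n\le(1/n+2\tau_0/\eta)V.$$

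With probability at least $1-m\eta$, no chain redraws its measure. On that event, the empirical distribution functions converge to the $m$ copies of $G$ as $n\to\infty$. Choose $\eta$ with $(1-m\eta)(1-(1-p)^m)>\alpha$, and then $n$ large for the given $N$. Condition (2) holds, and the lower bound follows.

Taking $\lambda$ to be a smaller constant makes $\tau_0\le\eta\tau/3$. Then $\mathrm{ESS}(x)\ge N$ for large $n$, which proves the last assertion. ∎

### B.2 Proofs in the multivariate case

**Lemma 5.** *Let $G$ be a random probability measure, and let $Q$ be a box such that $\mathbb E\Delta(P)^2\le\rho$ for all boxes $P\subset Q$. For $N^{-2}\le\delta\le1$,*

$$\mathbb P\Big(\sup_x|\Delta(Q\cap O_x)|\ge\delta\Big)\lessapprox\frac{\rho}{\delta^2}\Big(1+\frac{F(Q)}\delta\Big).$$

**Proof.** Put $\delta'=\delta/L^{d+1}$, and let $M\ge1$ be the least power of two with $F(Q)/M\le\delta'$. Apply Lemma 2 to $F(\cdot\mid Q)$; if $M=1$, simply use the single cell $Q$. Then $\ell=O(L^d)$.

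Except with probability $\ell M\rho/\delta'^2$, every cell satisfies $|\Delta(P)|\le\delta'$. A boundary cell then has $G$-mass at most $2\delta'$, so $|\Delta|\le2\delta'$ on each of its subsets. Hence $|\Delta(Q\cap O_x)|\le2\ell\delta'<\delta$ for all $x$. ∎

Fix a dyadic step $g=2^{-J}\in(\tau/2,\tau]$. A *grid orthant* has its vertex in $\{g,2g,\dots,1\}^d$. There are $e^{O(L)}$ of them, and rounding a vertex to the grid changes the mass by at most $d\tau$.

For $s\in[\tau,1]$, an *$s$-cover* is a family of grid orthants of mass at most $L^2s$ such that every orthant of mass at most $s$ lies in one of them. Let $\kappa(s)$ be the least size of an $s$-cover.

We use the following published bound (Boissonnat et al., 1998; Kaplan et al., 2008). For $d\ge2$, a set of $r\ge1$ points of $\mathbb R^d$, no two sharing a coordinate, has at most $C_dr^{\lfloor d/2\rfloor}$ maximal empty open orthants $\{\theta:\theta_p<x_p\text{ for all }p\}$, where $x\in(-\infty,\infty]^d$.

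The next lemma is a version of the shallow cuttings of Matoušek (1992), proved by the sampling method of Clarkson and Shor (1989).

**Lemma 6.** *For $d\ge2$, $\kappa(s)\lessapprox(K(L^2s)/s)^k$. For independent components and any $d$, $\kappa(s)\lessapprox1$.*

**Proof.** If $s\ge L^{-2}$, the whole cube is a cover. Otherwise, draw $\lceil L^2\rceil$ independent samples from $F$, each of size $r=\lfloor1/(2(d+1)s)\rfloor$.

A grid orthant of mass at most $(d+1)s$ misses a given sample with probability at least $1/2$. One of mass at least $L^2s/2$ does so with probability at most $e^{-cL^2}$. By union bounds and Markov's inequality, there is an outcome in which:

- each grid orthant of the first kind misses some sample;
- each grid orthant of the second kind meets every sample;
- at most $2\lceil L^2\rceil rK(L^2s)$ sampled points have $F(\theta)\le L^2s$.

In this outcome, an open orthant missing a sample has mass at most $L^2s/2+ds$. In particular, the coordinatewise minimal points of each sample have $F(\theta)\le L^2s$, so their number is $\lessapprox K(L^2s)/s$. The maximal empty orthants of a sample depend only on these points.

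Round all the maximal empty orthants up to the grid, within the cube. Their masses are at most $L^2s$, and the first property shows that they form a cover. The cited bound gives its size.

For independent components, round each coordinate up to one of $1,1/2,\dots,g$. The mass is then either multiplied by at most $2^d$ or at most $g\le s$. This uses at most $(J+1)^d$ orthants. ∎

**Lemma 7.** *If $G$ is $N$-admissible and $\tau\le\epsilon\le1$, then*

$$\mathbb P(G\text{ is }\epsilon\text{-deviant})\lessapprox\frac{\tau}{\epsilon^{3/2}}+\sup_{\epsilon\le v\le1}\ \inf_{v\le s\le1}\ \frac{\tau s}{\epsilon v}\Big(\kappa(s)+\frac{K(L^2s)}{\sqrt{\epsilon v}}\Big).$$

**Proof.** Given $x$, let $v$ be the least number $2^i\epsilon$, $i\ge0$, that is at least $\min\{F(x),1-F(x)\}$. Then $v\le1$, and deviance at $x$ implies $|\Delta(x)|\ge\sqrt{\epsilon v}/2$. There are $O(L)$ possible values of $v$, so we may fix one.

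*Points with $F(x)\le v$.* Take $s\ge v$ and a smallest $s$-cover. Split each of its orthants into at most $(J+1)^d$ dyadic boxes with sides at least $g$. Let $\mathcal Q$ be the set of distinct boxes obtained.

Each point lies in at most $(J+1)^d$ such boxes, and each point of their union has $F(\theta)\le L^2s$. Therefore

$$|\mathcal Q|\lessapprox\kappa(s),\qquad\sum_{Q\in\mathcal Q}F(Q)\lessapprox K(L^2s).$$

For a box $P\subset Q\in\mathcal Q$, inclusion–exclusion over its vertices gives $\mathbb E\Delta(P)^2\le4^d\tau L^2s$. Each $\Delta(x)$ under consideration is a sum of at most $(J+1)^d$ terms $\Delta(Q\cap O_x)$. Apply Lemma 5 with $\delta=\sqrt{\epsilon v}/(2(J+1)^d)$ and sum over $\mathcal Q$. This gives the second term.

*Points with $1-F(x)\le v$.* Here every $x_p\ge1-v$, and

$$\Delta(x)=\sum_{\emptyset\ne I\subset\{1,\dots,d\}}(-1)^{|I|}\,\Delta(\theta_p>x_p\text{ for all }p\in I).$$

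For each $I$, work with the corresponding marginal measures and the box $Q_I=(1-v,1]^I$. Its mass is at most $v$, and its sub-boxes have variance at most $4^dd\tau v$. The term indexed by $I$ is an alternating sum of at most $2^d$ values $\Delta(Q_I\cap O_y)$. By Lemma 5, the probability is $\lessapprox(\tau/\epsilon)(1+\sqrt{v/\epsilon})\le2\tau\epsilon^{-3/2}$. ∎

**Proof of Theorem 2.** *Upper bound.* In Lemma 7, take $s=\max\{v,\epsilon^{1/k}\}$. Lemma 6 gives $\kappa(s)\lessapprox s^{-k}\le1/\epsilon$. Also $1/\sqrt{\epsilon v}\le1/\epsilon$ and $s/v\le\epsilon^{1/k-1}$. Hence

$$\mathbb P(\hat F_j\text{ is }\epsilon\text{-deviant})\lessapprox\tau\epsilon^{1/k-3}.$$

For $\epsilon=L^CN^{-\gamma_d}$ with $C$ large, this probability tends to zero uniformly. A union bound over the chains and Lemma 1(ii) conclude.

*Lower bound.* It suffices to treat $d=2k$, since duplicating a coordinate does not change the family of orthant events. Group the coordinates into $k$ pairs, and define the following laws.

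- Under $\Lambda_0$, pair $i$ is $(U_i,-U_i)$, with $U_1,\dots,U_k$ independent and uniform on $[0,1]$.
- Under $\Lambda_i$, for $1\le i\le k$, pair $i$ is $(U_i,-U_i)$ and all other coordinates are independent and uniform on $[-3,-2]$.

Set $F=F^\star=(\Lambda_0+\dots+\Lambda_k)/(k+1)$. Let $\nu$ be $\Lambda_0$ conditioned on $U_i\in[1/3,2/3]$ for all $i$, so that $\nu\le3^k(k+1)F$. Put $\epsilon=N^{-\gamma_d}$, and take $\mu$ from Lemma 3 with $M\asymp1/\epsilon$.

We have $\mu(O_x)=0$ almost surely unless $0<\nu(O_x)<1$. In that case all $x_p\ge-1$. With $I_i=[-x_{2i},x_{2i-1}]\cap[0,1]$, we then have

$$F(x)=\frac1{k+1}\Big(\prod_i|I_i|+\sum_i|I_i|\Big).$$

Thus $\nu(O_x)\le3^k\prod_i|I_i|\le(3(k+1)F(x))^k$. Moreover, some $I_i$ fails to contain $[1/3,2/3]$, so $1-F(x)\ge1/(3(k+1))$. It follows that

$$\operatorname{Var}\big(\epsilon\mu(O_x)\big)\lessapprox\epsilon^2\min\{F(x)^k,\epsilon\}\le\epsilon^{3-1/k}F(x)\lessapprox\tau V(x).$$

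The negative part of $\epsilon\mu$ is $\lessapprox F$. Hence $G=F+t\epsilon\mu$ is $N$-admissible for $t=L^{-C}$ with $C$ large.

At the atom $X$, each $I_i$ is a single point. So $F(X)=0$ and $G(X)=t\epsilon$, and $G$ is $t\epsilon$-deviant. Apply Lemma 4 with $\omega(N)=N^{-\gamma_d}$, and take $n=\lceil3N/m\rceil$. ∎

**Proof of Theorem 3.** (i) Put $\epsilon=\omega_F(N)$ and $v_i=2^i\epsilon$. Split the cube into the $O(L)$ shells

$$A_0=\{F(\theta)\le\epsilon\},\qquad A_i=\{v_i/2<F(\theta)\le v_i\}\quad(i\ge1).$$

Since $H(\epsilon)\le\sqrt2\sum_iF(A_i)/\sqrt{v_i}$, some shell, with $v=v_i<2$, has mass

$$a\gtrapprox H(\epsilon)\sqrt v=N\epsilon^{3/2}\sqrt v.\tag{4}$$

In particular, $a\gtrapprox\sqrt v\gtrapprox v$.

Remove from this shell the points having a coordinate above $1-a/(2d)$. At least half its mass remains. Let $\nu$ be $F$ conditioned on the remainder, so that $\nu\le2F/a$. Put $\delta=\sqrt{\epsilon v}$. By (4), $a/\delta\gtrapprox\epsilon^{-1/2}$, so $a/\delta\ge1$ for large $N$.

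Take $\mu$ from Lemma 3, with $M$ the largest power of two not exceeding $a/\delta$. Then $\delta\mu\ge-6\ell F$ and $\ell\lessapprox1$. We check that $\operatorname{Var}(\delta\mu(O_x))\lessapprox\tau V(x)$.

- If $i=0$, the variance is at most $(2\epsilon^2/a)\min\{F(x),1-F(x)\}$, and (4) gives $\epsilon^2/a\lessapprox1/N$.
- If $i\ge1$, the variance vanishes unless $F(x)>v/2$ and $1-F(x)>a/(2d)$. In that case $V(x)\gtrapprox v$, while the variance is $\lessapprox\delta^3/a\lessapprox v/N$ by (4).

Thus $G=F+t\delta\mu$ is $N$-admissible for $t=L^{-C}$ with $C$ large. Lemma 3 supplies a point $y\le X$ with $F(y)\le v$ and $|\Delta(y)|\ge2^{-d-1}t\sqrt{\epsilon v}$. Since $v\ge\epsilon$, the measure $G$ is $\epsilon'$-deviant for some deterministic $\epsilon'\gtrapprox\epsilon$. Lemma 4 with $\omega=\omega_F$ concludes.

(ii) Take $s=v$ in Lemma 7. For $d\in\{2,3\}$, Lemma 6 gives $\kappa(v)\lessapprox K(L^2v)/v\le K(L^2v)/\sqrt{\epsilon v}$. For independent components, which includes $d=1$, it gives $\kappa(v)\lessapprox1$. Since $K(L^2v)\le L\sqrt v\,H(\epsilon)$ for $v\ge\epsilon$, both cases yield

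$$\mathbb P(\hat F_j\text{ is }\epsilon\text{-deviant})\lessapprox\frac{H(\epsilon)}{N\epsilon^{3/2}}.$$

At $\epsilon=L^C\omega_F(N)$, the right side is at most $L^{-3C/2}$. Take $C$ large and apply Lemma 1(ii). ∎

**Proof of Corollary 1.** Use the sampler of Lemma 4, built from the measures of Theorem 3(i) if $d=1$ and from those of Theorem 2 if $d\ge2$. That lemma gives the bounds on the ESS and the lower bound on $\hat R_\infty$. Condition (2) holds with $N=nm/3$, so the upper bounds proved above apply with probability tending to one.

A square-integrable function of a stationary, ergodic, reversible chain satisfies the central limit theorem when its asymptotic variance is finite (Kipnis and Varadhan, 1986). Hence (1) holds. ∎
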